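\documentclass[10pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Gap}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\sign}{sign}

\title{The Minimax Duality Gap of Log Density Gradient Estimation\\
Is Not Monotone in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The log density gradient method of Katdare, Joshi and Driggs-Campbell estimates the gradient of the log state-action distribution by solving a min-max problem from $m$ on-policy transitions. Its guarantee is a duality gap of order $m^{-1/2}$, with a constant that grows with the size of the solution. We determine the smallest gap that any estimator can guarantee with linear features, up to absolute constants and with no logarithmic loss. Uniformly over discount factors, the exponent $1/2$ cannot be improved, even when the transition kernel is known. Two things are responsible. One is the initial distribution, although it does not appear in the objective. The other is the normalization penalty. Without the penalty, the problem is hardest when $1-\gamma$ is about $m^{-1/2}$ and becomes \emph{easier} as $\gamma$ increases further. For average reward, a temporal difference method then attains a gap of order $K/m$, where $K$ is the effective feature dimension, whatever the mixing time and however large the solution. The same rate holds at every discount factor once about $(1-\gamma)m$ initial states are supplied.
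\end{abstract}

\section{Introduction}
A policy gradient can be written as the expected product of the reward and the \textbf{log density gradient} $\nabla_\theta\log d_\gamma^{\pi_\theta}$ \citep{morimura}. \citet{katdare} use this form to avoid the bias of discounted critics. They characterize the log density gradient by a min-max problem that covers all $\gamma\in[0,1]$ and needs only forward transitions. Their Theorem 2 bounds the duality gap after $m$ samples by a multiple of $C_0m^{-1/2}$.

The constant $C_0$ depends on a projection set, which has to contain the solution if the bound is to say anything about that solution. Known $1/m$ rates for problems of this form likewise depend on the norm of the solution or on a condition number. The squared norm of the log density gradient can be of order $H=1/(1-\gamma)$, and at $\gamma=1$ it can be arbitrarily large. These results therefore give no uniform guarantee in the long-horizon regime for which the method was designed.

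We find the best possible guarantee. Let $K$ bound the squared length of the normalized features, and let $\lambda$ be the weight of the normalization penalty. Suppose that each transition comes with an initial state with probability $q$; the setting of \citet{katdare} is $q=0$. We prove that the minimax gap is of order
\begin{equation}\label{eq:rate}
\Gamma:=\underbrace{\frac Km}_{\Gamma_1}
+\underbrace{\min\Big\{\frac{KH}{m},\ \sqrt{\frac Km},\ \frac{K}{H(1+qm)}\Big\}}_{\Gamma_2:\ \text{initial distribution}}
+\underbrace{\min\Big\{\frac{\lambda H}{m},\ \sqrt{\frac\lambda m}\Big\}}_{\Gamma_3:\ \text{normalization}} .
\end{equation}
At $\gamma=1$ this means $\Gamma_2=0$ and $\Gamma_3=\sqrt{\lambda/m}$. Table~\ref{tab:rate} shows the case $q=\lambda=0$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Horizon & $H\le\sqrt{m/K}$ & $\sqrt{m/K}\le H\le\sqrt{mK}$ & $\sqrt{mK}\le H\le m$ & $m\le H\le\infty$\\
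\midrule
Minimax gap & $KH/m$ & $\sqrt{K/m}$ & $K/H$ & $K/m$\\
\bottomrule
\end{tabular}
\caption{With transitions alone and no penalty, the minimax gap rises, levels off and then falls.}
\label{tab:rate}
\end{table}

The paper makes three contributions. \textbf{1.} An unprojected temporal difference (TD) method whose expected gap is $O(\Gamma)$. It needs no realizability, no mixing bound and no bound on the solution. \textbf{2.} A matching lower bound for all estimators, which holds with two actions, one policy parameter and an exactly realizable log density gradient. \textbf{3.} A two-feature example on which the unprojected min-max update of \citet{katdare}, run with step sizes $t^{-1/2}$, has a gap of order at least $m^{-1/4}$.

Section~\ref{sec:background} sets up the problem and Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:upper} and~\ref{sec:lower} give the upper and lower bounds, and Section~\ref{sec:example} gives the example. The longer proofs are in the Appendix.

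\section{Background and Motivation}\label{sec:background}
\textbf{Notation:} $\|\cdot\|$ is the Euclidean or Frobenius norm. For a distribution $\mu$ we write $\mu f=\E_\mu f$ and $\|f\|_\mu^2=\E_\mu\|f\|^2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. We set $h=1-\gamma$ and $H=1/h$.

Consider a finite Markov decision process with kernel $\cP$ and initial distribution $d_0$, and a positive differentiable policy $\pi_\theta$ with $\theta\in\R^n$. Write $x=(s,a)$ and $g(x)=\nabla_\theta\log\pi_\theta(a|s)$, so that $\E[g\mid s]=0$. Let $\mu_0(s,a)=d_0(s)\pi_\theta(a|s)$. Let $\mu=d^{\pi_\theta}_\gamma$ be the normalized discounted state-action distribution, or the stationary distribution if $\gamma=1$. Throughout, $x\sim\mu$, $x'$ is the state-action pair that follows $x$, and $x^0\sim\mu_0$ is independent of both. The flow equation says that for every function $f$,
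\begin{equation}\label{eq:flow}
\E f(x)=h\,\E f(x^0)+\gamma\,\E f(x').
\end{equation}
For an $\R^n$-valued function $w$ and a scalar function $f$, define the residual
\begin{equation}\label{eq:residual}
R_w(f):=\E\big[(f(x)-\gamma f(x'))\,w(x)-f(x)g(x)\big].
\end{equation}
Differentiating \eqref{eq:flow} in $\theta$ shows that $w^*=\nabla_\theta\log\mu$ satisfies $R_{w^*}(f)=0$ for all $f$. Also $\mu w^*=0$.

Given features $\Phi(x)\in\R^d$ and $w=\alpha^T\Phi$, the objective of \citet[Section 5]{katdare} is
\[
L(\alpha,\beta,\tau)=\langle\beta,A\alpha-B\rangle-\tfrac12\langle\beta,C\beta\rangle+\lambda\big(\tau\cdot\mu w-\tfrac12\|\tau\|^2\big),
\]
where $A=\E[(\Phi(x)-\gamma\Phi(x'))\Phi(x)^T]$, $B=\E[\Phi(x)g(x)^T]$ and $C=\E[\Phi(x)\Phi(x)^T]$. Their measure of error is the duality gap over sets $X,Y,Z$,
\[
\epsilon_g(\alpha,\beta,\tau)=\sup_{(\beta',\tau')\in Y\times Z}L(\alpha,\beta',\tau')-\inf_{\alpha'\in X}L(\alpha',\beta,\tau).
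\]
Unless stated otherwise, these sets are the whole spaces. Define $\rho(w)=\|C^{-1/2}(A\alpha-B)\|$ and
\[
\Gap(w)=\tfrac12\rho(w)^2+\tfrac\lambda2\|\mu w\|^2,\qquad
\Gap^\flat(w)=\tfrac18\min\{\rho(w)^2,1\}+\tfrac\lambda2\min\{\|\mu w\|^2,1\}.
\]
The next lemma reduces our task to bounding $\Gap$ from above and $\Gap^\flat$ from below.

\begin{lemma}\label{le:gap}
For any $X,Y,Z$ we have $\epsilon_g(\alpha,0,0)\le\Gap(w)$. Suppose that $w^*=\alpha_*^T\Phi$ with $\alpha_*\in X$. Then for all $\beta,\tau$, the gap $\epsilon_g(\alpha,\beta,\tau)$ is at least $\Gap(w)$ if $Y,Z$ are the whole spaces, and at least $\Gap^\flat(w)$ if they contain the unit balls.
\end{lemma}
\begin{proof}
The unrestricted supremum of $L(\alpha,\cdot,\cdot)$ is $\Gap(w)$. Moreover $L(\cdot,0,0)=0$ and $L(\alpha_*,\cdot,\cdot)\le0$. This gives the first two claims. For the third, put $r=\|A\alpha-B\|$ and use $\frac12I\preceq C\preceq2I$ from Assumption~\ref{ass:main} below. Then $r^2\ge\rho(w)^2/2$, and the maximum of the $\beta$ terms over the unit ball is at least $\max_{0\le u\le1}(ur-u^2)\ge\min\{r^2/4,1\}$. The maximum of the $\tau$ terms over the unit ball is at least $\frac\lambda2\min\{\|\mu w\|^2,1\}$.
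\end{proof}

If $f_1,f_2,\dots$ are $\mu$-orthonormal functions in the span of the features, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\textstyle\sum_i\|R_w(f_i)\|^2\le\rho(w)^2 .
\end{equation}
This shows what the gap controls. Suppose that the Q-function $Q$ of a reward $r$ lies in the span, with $r$ centered if $\gamma=1$. Then $R_w(Q)=\E[w(x)r(x)]-\nabla_\theta\,\mu r$. So the policy gradient formed from $w$ has bias at most $\rho(w)\|Q\|_\mu$. For $n=1$, $\rho(w)$ is exactly the largest such bias over $\|Q\|_\mu\le1$.

\begin{assumption}\label{ass:main}
\begin{enumerate}
\item The chain induced by $\pi_\theta$ is irreducible and aperiodic.
\item $\E\|g(x)\|^2\le1$.
\item $\Phi=(1,\psi)$, with $\|\Phi\|^2\le K$ everywhere and $\frac12I\preceq C\preceq2I$.
\end{enumerate}
\end{assumption}
The second condition fixes the scale of $\theta$. The third says that the features include the constant and are approximately whitened. It implies $d\le2K$, and $K$ is of order $d$ for a uniformly bounded orthonormal system. Whitening does not change $\Gap$, which depends only on the span.

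An estimator knows $\pi_\theta,\Phi,K,\gamma,q,\lambda$, and returns $(\hat\alpha,\hat\beta,\hat\tau)$; we write $\hat w=\hat\alpha^T\Phi$. It receives $m$ independent records. Each contains a transition $(x,x')$ and an independent indicator $\chi\sim\mathrm{Bernoulli}(q)$. If $\chi=1$, the record also contains a draw $x^0$. We assume throughout that
\[
10\le K\le m,\qquad 8\le H\le\infty,\qquad 0\le q\le1,\qquad 0\le\lambda\le m.
\]

\section{Related Work}\label{sec:related}
We review work on the log density gradient first, and then rates for saddle-point and TD methods.

\subsection{Log Density Gradient and Density Ratio Methods}
\citet{morimura} introduced a backward TD method for the log density gradient at $\gamma=1$. \citet{katdare} treat all $\gamma$ and model their objective on GradientDICE \citep{zhang}. Density ratio objectives of this family use samples from $d_0$ \citep{nachum}. In the log density gradient objective that term has been differentiated away. We show that those samples are still needed for the best rate.

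\citet{kallus} and \citet{ni} study the statistical efficiency of off-policy gradient estimation for a given reward, and \citet{cesani} prove lower bounds for policy optimization. We know of no earlier lower bound for the objective $L$.

\subsection{Rates for Saddle-Point and TD Methods}
The $m^{-1/2}$ bound of \citet{katdare} follows the gradient TD analysis of \citet{liu}, which rests on \citet{nemirovski}. It is known that $1/m$ is attainable on a fixed linear problem \citep{laksh}. \citet{raj} obtain $1/m$ rates for gradient TD that are free of the strong convexity constant, but they require bounded iterates or prior knowledge of the curvature. Closest to our loss, \citet{pires} prove oracle inequalities for $\|A\alpha-B\|$ in which a comparator is charged in proportion to its norm. Taking the solution as comparator gives a squared residual of order $(1+\|\alpha_*\|^2)/m$, times a factor depending on the features. Here this can be of order $H/m$, and it is unbounded at $\gamma=1$.

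Recent TD results retain such a dependence. The fast rate of \citet{kobeissi} depends on the horizon or on a spectral gap. The unprojected bounds of \citet{lee} depend on the norm of the solution, and the average reward bounds of \citet{tian} depend on a condition number. Our $K/m$ bound has none of these, because the right-hand side of our equation is a policy score.

We borrow several tools. The energy in Section~\ref{sec:upper} is a version of the Dirichlet form used for TD by \citet{ollivier} and \citet{liuolsh}. Inequality \eqref{eq:score} is a condition of the type introduced by \citet{kv}. The telescoping argument for averaged iterates is that of \citet{pj}. The lower bounds use Assouad's method \citep{tsybakov}.

\section{Temporal Difference Upper Bound}\label{sec:upper}
We first identify a quantity that stays bounded at every horizon. We then choose TD updates whose noise it controls.

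\subsection{The Energy of the Log Density Gradient}
Define the energy $\En(w)=\E[w(x)\cdot(w(x)-\gamma w(x'))]$.

\begin{lemma}\label{le:energy}
For every $w$,
\begin{align}
2\En(w)&=h\,\E\|w(x)\|^2+h\,\E\|w(x^0)\|^2+\gamma\,\E\|w(x')-w(x)\|^2,\label{eq:energy}\\
\E[g(x)\cdot w(x)]&\le\sqrt{2\En(w)}\le1+\En(w)/2.\label{eq:score}
\end{align}
\end{lemma}
\begin{proof}
For \eqref{eq:energy}, expand the last square and apply \eqref{eq:flow} to $\|w\|^2$. Next, \eqref{eq:flow} and $\E[g(x')\mid x]=0$ give
\[
\E[g(x)\cdot w(x)]=h\,\E[g(x^0)\cdot w(x^0)]+\gamma\,\E[g(x')\cdot(w(x')-w(x))].
\]
Apply the Cauchy--Schwarz inequality, using $h\E\|g(x^0)\|^2+\gamma\E\|g(x')\|^2\le1$ and \eqref{eq:energy}.
\end{proof}

Since $\En(w^*)=\E[g\cdot w^*]$, the lemma gives $\En(w^*)\le2$. Thus $\|w^*\|_\mu^2\le4H$, while the increments of $w^*$ along transitions have a second moment bounded by an absolute constant.

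\subsection{An Optimal Temporal Difference Method}
Let $\phi$ be a feature map and write $w_\zeta=\zeta^T\phi$. We use three update directions:
\begin{align*}
V^{\rm f}(\zeta)&=(\phi(x)-\gamma\phi(x'))\,w_\zeta(x)^T-\phi(x)g(x)^T,\\
V^{\rm b}(\zeta)&=\gamma\phi(x')\,(w_\zeta(x')-w_\zeta(x))^T-\phi(x)g(x)^T,\\
V^{\rm s}(\zeta)&=V^{\rm b}(\zeta)+(h\chi/q)\,\phi(x^0)w_\zeta(x^0)^T\qquad(q>0).
\end{align*}
Let $F(\zeta)=\E V^{\rm f}(\zeta)$, whose rows are the residuals $R_{w_\zeta}(\phi_i)$. The noise in $V^{\rm f}$ scales with $w_\zeta$, whereas the noise in $V^{\rm b}$ scales only with its increments. At $\gamma=1$, $V^{\rm b}$ is essentially the TD direction of \citet{morimura}. For $\gamma<1$ it is biased, because \eqref{eq:flow} gives
\begin{equation}\label{eq:bias}
F(\zeta)=\E V^{\rm b}(\zeta)+h\,\E[\phi(x^0)w_\zeta(x^0)^T].
\end{equation}
The direction $V^{\rm s}$ removes this bias using initial states. One lemma covers all three.

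\begin{lemma}\label{le:sa}
Let $T>0$, and let $V_0,\dots,V_{M-1}$ be independent copies of a random map $V$ such that for all $\zeta$,
\begin{equation}\label{eq:admissible}
\|\E V(\zeta)-F(\zeta)\|\le\frac{\|\zeta\|}T,\qquad
\E\|V(\zeta)\|^2\le\frac M{2T}\Big(1+\En(w_\zeta)+\frac{\|\zeta\|^2}T\Big).
\end{equation}
Let $\zeta_0=0$, $\zeta_{t+1}=\zeta_t-\frac TMV_t(\zeta_t)$ and $\bar\zeta=\frac1M\sum_{t<M}\zeta_t$. Then
\[
\E\|\bar\zeta\|^2\le13T,\qquad\E\,\En(w_{\bar\zeta})\le26,\qquad\E\|F(\bar\zeta)\|^2\le140/T.
\]
\end{lemma}
The proof is in Appendix~\ref{app:sa}. It measures the iterates from the origin and never refers to a solution. The iterates may stay far from the solution while their residual becomes small.

\begin{algorithm}[ht]
\caption{Centered TD for the Log Density Gradient}\label{alg:td}
\begin{algorithmic}[1]
\STATE Set $M=\lfloor m/3\rfloor$ and $T=1/(1024\,\Gamma)$. Form three disjoint batches of $M$ records.
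\STATE Let $\hat\psi$ be the mean of $\psi(x)$ on batch 1, projected onto the ball of radius $\sqrt2$. Set $\phi=\psi-\hat\psi$.
\STATE Take $V=V^{\rm f},V^{\rm f},V^{\rm b}$ or $V^{\rm s}$ according to which of $\frac{KH}m,\ \sqrt{K/m},\ \frac KH,\ \frac K{Hqm}$ is smallest. Omit the last if $q=0$.
\STATE Compute $\bar\zeta$ as in Lemma~\ref{le:sa} on batch 2, and set $\bar w=\bar\zeta^T\phi$.
\STATE Let $\hat c$ be the mean of $\bar w(x)$ on batch 3. \textbf{Return} $\hat w=\bar w-\hat c$, $\hat\beta=0$, $\hat\tau=0$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Under Assumption~\ref{ass:main}, Algorithm~\ref{alg:td} satisfies $\E\,\epsilon_g\le\E\,\Gap(\hat w)\lesssim\Gamma$.
\end{theorem}
The proof is in Appendix~\ref{app:upper}. The algorithm makes one pass over the data and uses $O(dn)$ operations per record. The bound does not depend on $n$ or on the number of states.

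\section{Min-Max Lower Bound}\label{sec:lower}
We now show that each term of \eqref{eq:rate} is necessary. Call an instance \emph{simple} if it satisfies Assumption~\ref{ass:main}, has two actions and $n=1$, and has $w^*$ in the span of its features. Say that a family of instances \emph{forces} $u$ if for every estimator, possibly randomized, some member has $\Gap^\flat(\hat w)\gtrsim u$ with probability at least $1/4$.

\begin{proposition}\label{pr:one}
A family of simple instances with $|g|\le1$ forces $\Gamma_1$.
\end{proposition}
This is the usual cost of estimating $K$ coefficients, and we prove it in Appendix~\ref{app:one}. The next family is the main construction.

\begin{proposition}\label{pr:two}
For $\gamma<1$, a family of simple instances that differ only in $d_0$ forces $\Gamma_2$. They have $|g|\le\sqrt{K/5}$, and $|g|\le\sqrt2$ if $H\le8\sqrt{m/K}$.
\end{proposition}
The proof is in Appendix~\ref{app:two}. For constant $K$ the idea is as follows. A controlled random walk on a cycle of length about $\sqrt H$ has a log density gradient of size $\sqrt H$. Attach to the state a sign that is redrawn fairly at every step, but is biased under $d_0$. The bias changes $\mu$ by a relative amount $1/H$, so it cannot be detected from far fewer than $H^2$ transitions. It does not change $\nabla_\theta\mu$. Hence $w^*=\nabla_\theta\mu/\mu$ moves by about $H^{-1/2}$, and guessing the bias wrongly costs $1/H$ in the gap. Shrinking the estimate towards zero also costs $1/H$. At $H=\sqrt m$ this is $m^{-1/2}$. To obtain the flat part of Table~\ref{tab:rate}, we confine the walk to a region of small probability.

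\begin{proposition}\label{pr:three}
For $\lambda\ge1/m$, a pair of simple instances with two features and $|g|\le1$ forces $\Gamma_3$.
\end{proposition}
The proof is in Appendix~\ref{app:three}. A small residual forces $\hat w$ to be large, and a large function cannot be centered accurately from samples.

\begin{theorem}\label{th:lower}
For every estimator there is a simple instance on which $\epsilon_g\gtrsim\Gamma$ with probability at least $1/4$. This holds for any sets $X,Y,Z$ such that $X$ contains the true parameter and $Y,Z$ contain the unit balls.
\end{theorem}
\begin{proof}
Use the family belonging to the largest of $\Gamma_1,\Gamma_2,\Gamma_3$, and apply Lemma~\ref{le:gap}. The excluded cases do not arise, since $\Gamma_2=0$ if $\gamma=1$ and $\Gamma_3<\Gamma_1$ if $\lambda<1/m$.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} together give the following.

\begin{corollary}
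Under Assumption~\ref{ass:main}, the minimax expected duality gap is of order $\Gamma$. In particular:
\begin{enumerate}
\item If $q=0$ and $\lambda\le K$, its supremum over $\gamma$ is of order $\sqrt{K/m}$. This order is reached at $H=8\sqrt{m/K}$, with a known kernel and $|g|\le\sqrt2$.
\item If $\gamma=1$, it is of order $K/m+\sqrt{\lambda/m}$.
\item If $\lambda=0$ and $q\ge1-\gamma$, it is of order $K/m$.
\end{enumerate}
\end{corollary}

\section{An Example for the Min-Max Update}\label{sec:example}
One may ask whether the original update already attains these rates. The unprojected update of \citet[Section 5]{katdare} is stochastic gradient descent-ascent on $L$. With $\Phi_t=\Phi(x_t)$ and $A_t=(\Phi_t-\gamma\Phi(x_t'))\Phi_t^T$, and for $n=1$, it reads
\begin{align*}
\alpha_{t+1}&=\alpha_t-\varepsilon_t(A_t^T\beta_t+\lambda\Phi_t\tau_t),\\
\beta_{t+1}&=\beta_t+\varepsilon_t(A_t\alpha_t-\Phi_tg(x_t)-\Phi_t\Phi_t^T\beta_t),\\
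\tau_{t+1}&=\tau_t+\varepsilon_t\lambda(\alpha_t^T\Phi_t-\tau_t).
\end{align*}

\begin{proposition}\label{pr:gda}
Let $\gamma=1$. Fix step sizes $\varepsilon_1,\dots,\varepsilon_m\in[0,1]$ with sum $S$, and start the update at zero. There is a simple instance with two features and $|g|\le1$ on which every fixed convex combination of the iterates has $\E\,\epsilon_g\gtrsim(1+S)^{-1/2}$.
\end{proposition}
The proof is in Appendix~\ref{app:gda}. For $\varepsilon_t\le t^{-1/2}$ the bound is $m^{-1/4}$. No step sizes in $[0,1]$ do better than $m^{-1/2}$, even for $\lambda=0$, where Algorithm~\ref{alg:td} attains $1/m$.

\section{Conclusion and Future Work}
We have determined the minimax duality gap of linear log density gradient estimation. The exponent in the bound of \citet{katdare} is the best that can hold uniformly in their sampling model. It improves from $1/2$ to $1$ when the penalty is dropped and either $\gamma=1$ or enough initial states are kept.

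Our results concern independent transitions and bounded, normalized features, and the upper bound is in expectation. They control the residual of $\hat w$, which in a slowly mixing chain can be much smaller than its distance to $w^*$. Proposition~\ref{pr:gda} does not cover the projected update. Finally, for $H\gg\sqrt{m/K}$ the scores in Proposition~\ref{pr:two} grow with $K$. We do not know the exact dependence on $K$ in that range when the scores are bounded by an absolute constant.

\section{Appendix}
\subsection{Proof of Lemma~\ref{le:sa}}\label{app:sa}
\begin{proof}
Put $\varepsilon=T/M$, $u_t=1+\E\|\zeta_t\|^2/T$ and $E_t=\E\,\En(w_{\zeta_t})\ge0$. By \eqref{eq:score},
\[
\langle\zeta,F(\zeta)\rangle=\En(w_\zeta)-\E[g\cdot w_\zeta]\ge\En(w_\zeta)/2-1 .
\]
Expanding the update and using \eqref{eq:admissible} gives
\[
\E\|\zeta_{t+1}\|^2\le\E\|\zeta_t\|^2-2\varepsilon(E_t/2-u_t)+\tfrac\varepsilon2(u_t+E_t).
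\]
After division by $T$ this is $u_{t+1}\le(1+\frac5{2M})u_t-\frac{E_t}{2M}$. Since $u_0=1$ and $\exp(5/2)<13$, we obtain $u_t\le13$ for $t\le M$, and
\[
0\le u_M\le13-\frac1{2M}\sum_{t<M}E_t .
\]
The first two claims follow because $\|\cdot\|^2$ and $\En$ are convex.

For the third, let $\Delta_t$ be the conditional mean of $V_t(\zeta_t)-F(\zeta_t)$ given the past, and let $\Xi_t=V_t(\zeta_t)-F(\zeta_t)-\Delta_t$. The map $F$ is affine and the updates telescope, so
\[
F(\bar\zeta)=-\frac{\zeta_M}T-\frac1M\sum_{t<M}\Delta_t-\frac1M\sum_{t<M}\Xi_t .
\]
Each of the first two terms has second moment at most $13/T$. The $\Xi_t$ are martingale differences, so the last term has second moment at most $\frac1{2TM}\sum_t(u_t+E_t)\le\frac{39}{2T}$. Therefore $\E\|F(\bar\zeta)\|^2\le3(13+13+19.5)/T\le140/T$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}\label{app:upper}
\begin{proof}
\textbf{Step 1. The centered features.}
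From $C\preceq2I$ we get $\|\mu\psi\|^2\le2$ and $\mathrm{Cov}(\psi)\preceq2I$. Applying $C\succeq\frac12I$ to vectors $(-v^T\mu\psi,v)$ gives $\mathrm{Cov}(\psi)\succeq\frac12I$. Projection onto the ball does not increase the distance to $\mu\psi$, so $\E\|\hat\psi-\mu\psi\|^2\le K/M$. For every outcome of batch 1,
\begin{equation}\label{eq:phi}
\|\phi\|^2\le4K,\qquad\tfrac12I\preceq\mu(\phi\phi^T)=\mathrm{Cov}(\psi)+(\mu\psi-\hat\psi)(\mu\psi-\hat\psi)^T\preceq10I .
\end{equation}

\textbf{Step 2. The chosen direction satisfies \eqref{eq:admissible}.}
Condition on batch 1 and write $\En=\En(w_\zeta)$. By \eqref{eq:energy} and \eqref{eq:phi},
\begin{align*}
\E\|V^{\rm f}\|^2&\le8K+32K\|w_\zeta\|_\mu^2\le8K+\min\{64KH\En,\ 320K\|\zeta\|^2\},\\
\E\|V^{\rm b}\|^2&\le8K+16K\En,\\
\E\|V^{\rm s}\|^2&\le16K+32K\En+16K(h/q)\En ,
\end{align*}
where the first entry of the minimum is omitted if $H=\infty$. By \eqref{eq:bias}, $V^{\rm f}$ and $V^{\rm s}$ are unbiased, and the bias of $V^{\rm b}$ is at most $4Kh\|\zeta\|$. Since $M\ge m/4$, condition \eqref{eq:admissible} holds whenever $1/T\ge512(K/m+y)$, with
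\[
y=KH/m\ \text{ or }\ \sqrt{K/m}\ \text{ for }V^{\rm f},\qquad
y=K/H\ \text{ for }V^{\rm b},\qquad
y=K/(Hqm)\ \text{ for }V^{\rm s}.
\]
The smallest of these values is at most $2\Gamma_2$. So Lemma~\ref{le:sa} applies with $1/T=1024\,\Gamma$.

\textbf{Step 3. The final centering.}
Let $U=\min\{T,H\}$. By \eqref{eq:phi}, $\|\bar\zeta\|^2$ and $\|\bar w\|_\mu^2$ are within constant factors. By \eqref{eq:energy}, $h\|\bar w\|_\mu^2\le2\En(\bar w)$. Lemma~\ref{le:sa} therefore shows that both have expectation $\lesssim U$, conditionally on any outcome of batch 1. Now $\mu\hat w=\mu\bar w-\hat c$ is the error of an empirical mean, and $\mu\bar w=\bar\zeta^T(\mu\psi-\hat\psi)$. Hence
\begin{equation}\label{eq:center}
\E\|\mu\hat w\|^2\lesssim U/m,\qquad\E\|\mu\bar w\|^2\lesssim UK/m,\qquad\E\|\hat c\|^2\lesssim UK/m .
\end{equation}

\textbf{Step 4. The gap.}
The rows of $A\hat\alpha-B$ are $R_{\hat w}(1)$ and the $R_{\hat w}(\psi_i)$. By \eqref{eq:flow} and \eqref{eq:residual},
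\[
R_{\hat w}(1)=h\,\mu\hat w,\qquad
R_{\hat w}(\psi_i)=R_{\bar w}(\phi_i)-h(\mu_0\phi_i)\,\hat c+\hat\psi_i\,h\,\mu\hat w .
\]
Equation \eqref{eq:flow} implies $h\mu_0\le\mu$ pointwise. So for every unit vector $v$ we have $(h\,v^T\mu_0\phi)^2\le h\|v^T\phi\|_\mu^2\le10h$. Using $C\succeq\frac12I$, Lemma~\ref{le:sa}, \eqref{eq:center} and $hU\le1$, we conclude that
\[
\E\rho(\hat w)^2\lesssim\E\|F(\bar\zeta)\|^2+h\,\E\|\hat c\|^2+h^2\E\|\mu\hat w\|^2\lesssim\frac1T+\frac Km\lesssim\Gamma .
\]
The penalty has expectation $\lesssim\lambda U/m$. If $\lambda=0$ or $\Gamma_3=\lambda H/m$, then $\lambda U/m\le\Gamma_3$. Otherwise $U\le T\le1/\Gamma_3=\sqrt{m/\lambda}$, and again $\lambda U/m\le\Gamma_3$. Lemma~\ref{le:gap} finishes the proof.
\end{proof}

\subsection{Tools for the Lower Bounds}
All the instances below have actions $a=\pm1$ and a scalar parameter, and are evaluated at $\theta=0$. Within each family, the policy and the features are the same.

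\begin{lemma}[Assouad]\label{le:assouad}
Let $P_\sigma$, $\sigma\in\{\pm1\}^k$, satisfy $\mathrm{KL}(P_\sigma\|P_{\sigma'})\le1/8$ whenever $\sigma,\sigma'$ differ in one coordinate. For every estimator $\hat\sigma$ there is a $\sigma$ such that, with $P_\sigma$-probability at least $1/4$, $\hat\sigma$ is wrong in at least $k/8$ coordinates.
\end{lemma}
\begin{proof}
By Pinsker's inequality, neighbors are within $1/4$ in total variation. For uniform $\sigma$, each coordinate is thus wrong with probability at least $3/8$. So for some $\sigma$ the expected number of errors is at least $3k/8$. It is also at most $k/8+kP_\sigma(\text{at least }k/8\text{ errors})$.
\end{proof}

Suppose that $P/Q=1$ outside an event $\Omega$, and that $P/Q\in[\frac{1-\eta}{1+\eta},\frac{1+\eta}{1-\eta}]$ on $\Omega$, with $\eta\le1/4$. Then
\begin{equation}\label{eq:kl}
\mathrm{KL}(P\|Q)\le\E_Q(P/Q-1)^2\le8\eta^2Q(\Omega).
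\end{equation}
If $\hat w=c+tw^*+v$ for scalars $c,t$ and a function $v$, then \eqref{eq:flow} and $R_{w^*}=0$ give
\begin{equation}\label{eq:test}
R_{\hat w}(f)=c\,h\,\mu_0f+(t-1)\,\E[fg]+\E[(f(x)-\gamma f(x'))v(x)].
\end{equation}

\textbf{The cycle.} For $\kappa\in(0,1/2]$, let $N=\lceil2\pi/\sqrt\kappa\rceil\ge9$ and $\omega=2\pi/N\in[0.8\sqrt\kappa,\sqrt\kappa]$. For $z\in\mathbb Z_N$ define
\[
G(z,a)=-a\sin\omega z,\qquad D=\frac{(1-\kappa)\sin\omega}{1-(1-\kappa)\cos\omega},\qquad W(z,a)=G(z,a)+D\cos\omega z .
\]
The numerator of $D$ lies in $[\sqrt\kappa/4,\sqrt\kappa]$ and its denominator lies in $[\kappa,3\kappa/2]$. So
\begin{equation}\label{eq:D}
\frac1{6\sqrt\kappa}\le D\le\frac1{\sqrt\kappa}.
\end{equation}
The addition formulas give $\frac12\sum_aW(z-a,a)=(\sin\omega+D\cos\omega)\cos\omega z$, and therefore
\begin{equation}\label{eq:cycle}
D\cos\omega z=\frac{1-\kappa}2\sum_{a=\pm1}W(z-a,a).
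\end{equation}

\subsection{Proof of Proposition~\ref{pr:one}}\label{app:one}
\begin{proof}
Let $k=\lfloor K\rfloor-2\ge K/2$ and $\delta^2=k/(64m)$. The states are $(j,e)\in\{1,\dots,k\}\times\{\pm1\}$, and $d_0$ is uniform. Let $\pi_\theta(a|s)\propto\exp(\theta a)$, so that $g=a$. For $\sigma\in\{\pm1\}^k$, let
\[
\cP_\sigma(j',e'\mid s,a)=(1+\delta\sigma_{j'}e'a)/(2k).
\]
The discounted state distribution is $(1+\gamma\delta\sigma_je\tanh\theta)/(2k)$. Put $\psi_i=\sqrt k\,e\,\mathbf 1\{j=i\}$ and $y=\gamma\delta/\sqrt k$. Then $\mu$ is uniform and $w^*=a+y\sum_i\sigma_i\psi_i$. The features $\Phi=(1,a,\psi_1,\dots,\psi_k)$ have $C=I$ and $\|\Phi\|^2=k+2\le K$, so the instances are simple.

Write $\hat w=c+ta+\sum_iy_i\psi_i=c+tw^*+\sum_iv_i\psi_i$, where $v_i=y_i-ty\sigma_i$. Since $x'$ is independent of $s$, \eqref{eq:test} gives $R_{\hat w}(a)=t-1$ and $R_{\hat w}(\psi_i)=v_i$. By \eqref{eq:bessel}, $\rho(\hat w)^2\ge(t-1)^2+\sum_iv_i^2$.

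Flipping $\sigma_i$ changes the law of a record only on the event $j'=i$, which has probability $1/k$. By \eqref{eq:kl}, the divergence of the whole sample is at most $8m\delta^2/k=1/8$. Apply Lemma~\ref{le:assouad} to $\hat\sigma_i=\sign y_i$, and consider the event of at least $k/8$ errors. If $t<1/2$, then $\rho(\hat w)^2\ge1/4$. Otherwise each error gives $|v_i|\ge y/2$, so $\rho(\hat w)^2\ge\gamma^2\delta^2/32\gtrsim K/m$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:two}}\label{app:two}
\begin{proof}
\textbf{Step 1. The instances.} Set
\begin{gather*}
p=\min\Big\{\frac12,\ \max\Big\{\frac5K,\ 4h\sqrt{\frac mK}\Big\}\Big\},\qquad k=\Big\lfloor\frac{pK}5\Big\rfloor,\qquad\kappa=\frac{h+\gamma h(1-p)}p,\\
\delta^2=\frac1{128}\min\Big\{1,\ \frac{pk}{mh^2},\ \frac k{qm}\Big\},\qquad\eta=\frac{h\delta}p ,
\end{gather*}
where the last entry of the minimum is omitted if $q=0$. We have $p\ge5/K$ and $p\ge4h$. Hence
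\[
k\ge\max\{1,pK/10\},\qquad h/p\le\kappa\le2h/p\le1/2,\qquad\kappa\delta/2\le\eta\le\delta\le1/4 .
\]

Take the cycle with this $\kappa$. There is an idle state $\star$, and there are active states $(z,j,e)\in\mathbb Z_N\times\{1,\dots,k\}\times\{\pm1\}$. From $(z,j,e)$ under action $a$, the chain moves with probability $(1-\kappa)/\gamma\in(0,1)$ to $(z+a,j',e')$, with $(j',e')$ uniform. Otherwise it moves to $\star$. From $\star$ it moves with probability $h$ to a uniform active state, and otherwise stays.

The policy is uniform at $\star$, and is proportional to $\exp(\theta G(z,a)/\sqrt p)$ at active states. The induced chain is irreducible and aperiodic. Every function below is defined to be zero at $\star$, except the constant feature. Thus $g=G/\sqrt p$, which gives the stated bounds on $|g|$. Only the initial distribution depends on $\sigma\in\{\pm1\}^k$:
\[
d_0(z,j,e)=\frac{1-\delta\sigma_je}{2kN},\qquad d_0(\star)=0 .
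\]

\textbf{Step 2. The log density gradient.} The discounted state distribution is
\[
\mu(z,j,e)=\frac p{2kN}(1-\eta\sigma_je),\qquad\mu(\star)=1-p .
\]
Indeed, $2kN$ times the flow into $(z,j,e)$ is $h(1-\delta\sigma_je)+(1-\kappa)p+\gamma h(1-p)=p-h\delta\sigma_je$. The equation at $\star$ follows from conservation of mass.

Since $\gamma<1$, the derivative $\dot\mu$ of this distribution in $\theta$ is the unique solution of
\[
\dot\mu(s')=\gamma\sum_{s,a}\big(\dot\mu(s)+\mu(s)g(s,a)\big)\,\pi_0(a|s)\,\cP(s'|s,a).
\]
Using $\sum_{j,e}\mu(z,j,e)=p/N$, equation \eqref{eq:cycle} and $\sum_{z,a}W(z,a)=0$, we see that the solution is
\[
\dot\mu(z,j,e)=\frac p{2kN}\cdot\frac{D\cos\omega z}{\sqrt p},\qquad\dot\mu(\star)=0 .
\]
It does not depend on $\sigma$. Put $D'=D/(1-\eta^2)$, $y=\eta D'/\sqrt{2k}$ and
\[
w_0=\frac{G+D'\cos\omega z}{\sqrt p},\qquad\psi_i=\sqrt{\frac{2k}p}\,\cos(\omega z)\,e\,\mathbf 1\{j=i\}.
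\]
Since $1/(1-\eta\sigma_je)=(1+\eta\sigma_je)/(1-\eta^2)$, we obtain
\[
w^*=g+\dot\mu/\mu=w_0+y\sum_i\sigma_i\psi_i .
\]

\textbf{Step 3. The features.} Let $b^2=\|w_0\|_\mu^2=(1+D'^2)/2$. By \eqref{eq:D}, $b^2\le1/\kappa$. Take $\Phi=(1,w_0/b,\psi_1,\dots,\psi_k)$. These features are orthonormal under the distribution obtained from $\mu$ by deleting the factor $1-\eta\sigma_je$. So $(1-\eta)I\preceq C\preceq(1+\eta)I$. The Cauchy--Schwarz inequality gives $w_0^2\le2b^2/p$, and hence
\[
\|\Phi\|^2\le1+2/p+2k/p\le5k/p\le K .
\]
Finally $\E g^2=1/2$. The instances are therefore simple.

\textbf{Step 4. The residual.} Write $\hat w=c+tw_0+\sum_iy_i\psi_i=c+tw^*+v$, where $v=\sum_iv_i\psi_i$ and $v_i=y_i-ty\sigma_i$. Abbreviate $\rho=\rho(\hat w)$.

The $\psi_i$ are orthonormal under $\mu$ itself, because they have disjoint supports and $\psi_i^2$ does not depend on $e$. They satisfy $\E[\psi_ig]=0$. They also satisfy $\mu_0\psi_i=0$, because $z$ is uniform and independent of $(j,e)$ under $d_0$, and $\E[\psi_i(x')\mid x]=0$, because $e'$ is a fresh uniform sign. Thus \eqref{eq:test} gives $R_{\hat w}(\psi_i)=v_i$, and by \eqref{eq:bessel},
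\begin{equation}\label{eq:v}
\textstyle\|v\|_\mu^2=\sum_iv_i^2\le\rho^2 .
\end{equation}
Next take $f=w_0$ in \eqref{eq:test}. We have $\mu_0w_0=0$ and $\E[w_0g]=1/2$. By \eqref{eq:flow}, $\gamma\E w_0(x')^2\le b^2$, so the last term of \eqref{eq:test} is at most $2b\|v\|_\mu\le2b\rho$ in absolute value. Since $|R_{\hat w}(w_0)|\le b\rho$, it follows that
\begin{equation}\label{eq:t}
|t-1|\le6b\rho\le6\rho/\sqrt\kappa .
\end{equation}

\textbf{Step 5. Testing.} The kernel is the same for all $\sigma$. Flipping $\sigma_i$ changes $\mu$ on an event of probability $p/k$, and $\mu_0$ on an event of probability $1/k$. By \eqref{eq:kl}, the divergence of the whole sample is at most
\[
8m\Big(\frac{\eta^2p}k+\frac{q\delta^2}k\Big)=8\delta^2\Big(\frac{mh^2}{pk}+\frac{qm}k\Big)\le\frac18 .
\]
Apply Lemma~\ref{le:assouad} to $\hat\sigma_i=\sign y_i$, and consider the event of at least $k/8$ errors. If $t<1/2$, then \eqref{eq:t} gives $\rho^2\ge\kappa/144$. Otherwise each error gives $|v_i|\ge y/2$, and \eqref{eq:v} gives $\rho^2\ge\eta^2D^2/64$. By \eqref{eq:D} and $\eta\ge\kappa\delta/2$, in both cases
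\[
\rho^2\gtrsim\kappa\delta^2\ge\frac{h\delta^2}p\gtrsim\min\Big\{\frac hp,\ \frac{pK}{mh},\ \frac{Kh}{qm}\Big\}.
\]
The definition of $p$ gives
\[
\frac hp\ge\min\Big\{\frac{Kh}5,\ \frac14\sqrt{\frac Km}\Big\},\qquad
\frac{pK}{mh}\ge\min\Big\{\frac{KH}{2m},\ 4\sqrt{\frac Km}\Big\}.
\]
Hence $\rho^2\gtrsim\Gamma_2$. As $\Gamma_2\le1$, we conclude that $\Gap^\flat(\hat w)\gtrsim\Gamma_2$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:three}}\label{app:three}
\begin{proof}
\textbf{Step 1. The instances.} Take the cycle with $\kappa=\max\{4h,\frac12\sqrt{\lambda/m}\}\in[\frac1{2m},\frac12]$. The states are $z\in\mathbb Z_N$, $d_0$ is uniform, and $\pi_\theta(a|z)\propto\exp(\theta G(z,a))$, so that $g=G$. Let
\[
\Pi(z'|z,a)=(1-\kappa)\mathbf 1\{z'=z+a\}+\kappa/N,
\]
and let $\nu_\theta$ be its stationary distribution under $\pi_\theta$. Then $\nu_0$ is uniform. The differentiated stationarity equation has a unique solution, because the non-uniform part of $\Pi$ has total weight $1-\kappa<1$. By \eqref{eq:cycle}, that solution is $\partial_\theta\log\nu_\theta(z)|_{\theta=0}=D\cos\omega z$.

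Let $\xi=c_0/\sqrt m$, for an absolute constant $c_0\le1/4$ chosen below. For $\sigma=\pm1$ put $\ell_\sigma(z)=1/(2+2\sigma\xi\cos\omega z)\in[\frac25,\frac23]$, and define
\[
\gamma\cP_\sigma(z'|z,a)=(1-\ell_\sigma(z))\mathbf 1\{z'=z\}+\ell_\sigma(z)(1-\kappa)\mathbf 1\{z'=z+a\}+\frac{\ell_\sigma(z)\kappa-h}N .
\]
The right side sums to $\gamma$, and $\ell_\sigma\kappa-h\ge3\kappa/20$. So $\cP_\sigma$ is a strictly positive kernel.

\textbf{Step 2. The log density gradient.} The flow equation says that the discounted state distribution is stationary for $\gamma\cP_\sigma+hd_0=(1-\ell_\sigma)I+\ell_\sigma\Pi$. It is therefore proportional to $\nu_\theta/\ell_\sigma$. Normalizing and differentiating gives
\[
\mu(z)=(1+\sigma\xi\cos\omega z)/N,\qquad w^*=W-\sigma\xi D/2 .
\]
Let $b^2=(1+D^2)/2\le1/\kappa$ and $\Phi=(1,W/b)$. These features are orthonormal under the uniform distribution, so $(1-\xi)I\preceq C\preceq(1+\xi)I$. Also $\|\Phi\|^2\le3$. Since $\sum_z\sin^2(\omega z)\cos(\omega z)=0$, we have $\E[Wg]=\E g^2=1/2$. Both instances are simple.

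\textbf{Step 3. Testing.} We have $|\ell_+-\ell_-|\le2\xi$. So flipping $\sigma$ multiplies each of $\mu(z)$, $1-\ell_\sigma$, $\ell_\sigma$ and $\ell_\sigma\kappa-h$ by $1+O(\xi)$, with an absolute constant. The likelihood ratio of one record is thus $1+O(\xi)$, and the divergence of the whole sample is $O(m\xi^2)$. Choose $c_0$ so that it is at most $1/8$.

Write $\hat w=c+tW$. Then $\mu\hat w=c+t\sigma\xi D/2$. Since $\mu_0W=0$, \eqref{eq:test} gives $R_{\hat w}(W)=(t-1)/2$. Apply Lemma~\ref{le:assouad} with $k=1$ and $\hat\sigma=-\sign c$. For some $\sigma$, we have $\sigma c\ge0$ with probability at least $1/4$. Consider this event. If $t<1/2$, then $\|W\|_\mu^2\le2b^2$ gives $\rho(\hat w)^2\ge\kappa/32$. Otherwise
\[
(\mu\hat w)^2\ge\xi^2D^2/16\ge\xi^2/(576\kappa),
\]
and the last number is at most $1$ because $\kappa\ge1/(2m)$. In both cases $\Gap^\flat(\hat w)\gtrsim\min\{\kappa,\lambda/(\kappa m)\}\gtrsim\Gamma_3$.
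\end{proof}

\subsection{Proof of Proposition~\ref{pr:gda}}\label{app:gda}
\begin{proof}
Use the instance of Appendix~\ref{app:three} with $h=0$, $\xi=0$ and $\kappa=1/(64\sqrt{1+S})$. Then $w^*=W$, $C=I$ and $\mu\Phi=(1,0)^T$. Stationarity and $R_W(W)=0$ give
\[
A=\mathrm{diag}(0,\Lambda),\qquad B=(0,B_2)^T,\qquad\Lambda=\frac1{1+D^2},\qquad B_2=\frac1{2b}=\sqrt{\Lambda/2}.
\]
By \eqref{eq:D}, $2\kappa/3\le\Lambda\le36\kappa$, so $3\Lambda^2S\le1$.

The update is affine and the samples are independent. The means $u_t,v_t$ of the second coordinates of $\alpha_t,\beta_t$ therefore start at zero and satisfy
\[
u_{t+1}=u_t-\varepsilon_t\Lambda v_t,\qquad v_{t+1}=(1-\varepsilon_t)v_t+\varepsilon_t(\Lambda u_t-B_2).
\]
We claim that $|\Lambda u_t|\le B_2/2$ and $|v_t|\le3B_2/2$ for all $t$. Suppose that this holds up to time $t$. Then $v_{t+1}$ is a convex combination of two numbers of absolute value at most $3B_2/2$. Also $|\Lambda u_{t+1}|\le\frac32\Lambda^2SB_2\le B_2/2$. This proves the claim.

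The mean $\bar u$ of the second coordinate of any fixed convex combination of the $\alpha_t$ obeys the same bound. By Lemma~\ref{le:gap} and Jensen's inequality,
\[
\E\,\epsilon_g\ge\tfrac12(\Lambda\bar u-B_2)^2\ge B_2^2/8=\Lambda/16\gtrsim(1+S)^{-1/2}.\qedhere
\]
\end{proof}
\end{document}
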